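\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}

\def\eps{\varepsilon}
\def\g{\gamma}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\A{{\cal A}}
\def\C{{\cal C}}
\def\L{{\cal L}}
\def\M{{\cal M}}
\def\O{{\cal O}}
\def\R{{\cal R}}
\def\X{{\cal X}}
\def\paradot#1{\vspace{1.3ex}\noindent{\bf #1.}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{\bf\Large\hrule height5pt \vskip 4mm
Finitely Many Hidden States Can Force\\ Super-Logarithmically Many Errors
\vskip 4mm \hrule height2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the guarantees of optimistic agents extend to discounted
POMDPs with a known number $S$ of states. Two states already rule out
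asymptotic optimality for deterministic agents. Let there be two actions,
$S\geq3$ states and $|\O|$ observations, with $S^2|\O|$ above an absolute
constant, and let $\eps<1/4$. Then the worst-case expected number of
$\eps$-suboptimal actions in $T$ steps is $(\log T)^{\Omega(S^2|\O|)}$ for
every agent, even a randomized one. An agent whose worst case is
$O(T^\alpha)$, $\alpha<1$, takes that many in one fixed single-state
environment, with probability tending to one. For POMDPs whose belief
update is linear and of fixed width $w\geq3$, over fixed alphabets, the
minimax rate is $(\log T)^{\Theta(S)}$. The upper bound comes from an
optimistic agent that is given $T$.
\end{abstract}

\section{Introduction}

How often must an agent act badly if it only knows that its environment
has a small number of hidden states? \cite{SH12} shows that optimism
yields a finite error bound for finite classes of deterministic
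environments, and asymptotic optimality with high probability for finite
stochastic classes. It goes on to compact classes, names the Partially
Observable Markov Decision Processes (POMDPs) with a given number of
states as an example, and asks for error bounds in the stochastic case.

That example is not compact in the total variation metric of \cite{SH12},
since two coins with different biases are at distance one. For fully
observed MDPs this does no harm, as finite error bounds are available by
other means \cite{LH12}. One might hope for the same with POMDPs. Failing
that, one might hope for a bound of order $\log T$ after $T$ steps,
because the cost of predicting a POMDP is of the order of its number of
parameters times $\log T$.

We show that both hopes fail, and that the number of parameters appears in
the \emph{exponent} of $\log T$. With two actions and three rewards, a
POMDP with $S$ states and observation set $\O$ has $\Theta(S^2|\O|)$
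parameters. For $S\geq3$ and even $|\O|$ we prove a lower bound of order
$(\log T)^{S^2|\O|/128-4}$ on the worst-case expected number of
$\eps$-suboptimal actions, whenever this exponent is positive and
$\eps<1/4$. The discount factor plays no role. The reason is that pure
noise contains many short stretches that some small POMDP would read as
strong evidence of a lasting opportunity. Each POMDP is rarely misled in
this way, but the agent has to answer to all of them.

We also show that an exponent growing with $S$ is the true behavior in a
subclass, the POMDPs with a linear belief update of fixed width $w\geq3$.
There, for fixed alphabets, the minimax rate is $(\log T)^{\Theta(S)}$.
For the class of all $S$-state POMDPs we do not match our lower bound. The
upper bound we give for it is $O(\sqrt{T\log T})$.

\paradot{Related work}
\cite{LHS13} proves sample-complexity bounds for finite classes and for
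classes that are compact in a metric on values. It shows that non-compact
classes need not have a finite bound. \cite{LH11} shows that no
deterministic agent is strongly asymptotically optimal for all computable
environments, and our two-state example adapts that argument. For
countable classes, randomization gives asymptotic optimality in mean
\cite{LLOH16} and almost surely \cite{CCH19}.

\cite{EDKM05} learns connected POMDPs without resets. \cite{JJN21}
obtains logarithmic Bayesian regret for finite, separated sets of POMDPs.
Episodic lower bounds such as those of \cite{JKKL20} hide a long action
sequence in a model that changes with the step number. Here the model is
stationary, its size is fixed, and actions do not affect its state. Regret
bounds of order $\sqrt T$, as in \cite{ORAM12}, add up small losses and do
not count actions that lose a fixed amount. The closest lower bound known
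to us is that of \cite{HBAV26}. For Markovian bandits with unobserved
states and no known bound on their number, it shows that algorithms which
rarely switch arms have regret $\omega(\log T)$ against the best arm. We
compare with the optimal policy, fix the number of states, allow all
agents, and obtain an explicit power of $\log T$.

Our proofs borrow several tools. Changing measure to bound the loss in one
fixed environment goes back to \cite{LR85}, and hiding a change in an
unexplored epoch is from \cite{GM11}. The benchmark in \cite{GM11} knows
when the change occurs, whereas ours has to infer it from the percepts.
Lemma~\ref{lem:alarm} is a large deviation estimate of the kind in
\cite{Hoe65}. Lemma~\ref{lem:coin} is the coin problem bound of
\cite{BV10,Ste13}, restated for stochastic matrices and proved by their
method.

\paradot{Background}
At step $t$ the agent takes an action $a_t\in\A$ and receives a percept
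$x_t=(o_t,r_t)\in\X=\O\times\R$. All alphabets are finite and
$\R\subset[0,1]$. A history is $h_t=a_1x_1\dots a_tx_t$. An environment
$\nu$ specifies probabilities $\nu(x|h,a)$, and $\nu(h)$ is their product
along $h$. We call $h$ possible in $\nu$ if $\nu(h)>0$. A deterministic
agent, or policy, maps histories to actions, as in \cite{SH12}. A
randomized agent draws its policy at random. For $\g\in(0,1)$, the value
$V^\pi_\nu(h_t)$ is the conditional expectation of
$\sum_{i\geq1}\g^{i-1}r_{t+i}$. We write $V^*_\nu$ and $Q^*_\nu$ for the
optimal value and action value. These refer to a policy that knows $\nu$
and sees only the history.

In the true environment $\mu$, step $t$ is an \emph{error} of the policy
$\pi$ if
$$V^*_\mu(h_{t-1})-V^\pi_\mu(h_{t-1})>\eps,$$
and the action $a_t$ is \emph{bad}, or $\eps$-suboptimal, if
$$V^*_\mu(h_{t-1})-Q^*_\mu(h_{t-1},a_t)>\eps.$$
Let $L_T$ count the errors and $B_T$ the bad actions in the first $T$
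steps. A deterministic agent has $B_T\leq L_T$. Our lower bounds on $B_T$
also hold for randomized agents that know $T$. They do not bound the
errors of a stochastic policy whose value is averaged over its own future
coin flips, as in \cite{CCH19}.

A POMDP consists of $S$ states, an initial distribution $b_0$, emission
probabilities $e(x|s,a)$ and stochastic matrices $P_{ax}$. In state $s$,
action $a$ produces $x$ with probability $e(x|s,a)$, and the next state is
drawn from row $s$ of $P_{ax}$. The belief $b(h)$ is the posterior
distribution of the state after $h$. Unreachable states may be added, so
$S$ is an upper bound on the size. Logarithms are natural unless marked.
Bounds in $T$ refer to $T\to\infty$ with $S$, the alphabets, $\g$ and
$\eps$ fixed. Multiplicative constants may depend on these, but never on
the agent or on the POMDP within its class.

\paradot{Outline}
Section~\ref{two} introduces the environments used in all the lower bounds
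and treats two states. Section~\ref{general} proves the main lower bound.
Section~\ref{linear} gives lower and upper bounds for linear filters.

\section{Two Hidden States}\label{two}

In all lower bounds $\A=\{\text{stay},\text{probe}\}$,
$\R=\{0,\frac12,1\}$ and $0<\eps<\frac14$. A \emph{probing environment} is
a POMDP in which the joint law of the observation and the next state
depends only on the current state, and some states are marked
\emph{open}. Staying pays $\frac12$. Probing pays $1$ in an open state and
$0$ otherwise.

Let $\chi_p$ be the probing environment with a constant observation and
two states. It starts in a closed state, from which it moves to an
absorbing open state with probability $p$ after each step.

\begin{theorem}[Impossibility, Two States]\label{thm:two}
If a deterministic agent $\pi$ makes finitely many errors in $\chi_0$,
then
$$\lim_{p\downarrow0}\ \P_{\chi_p}\Big(V^*_{\chi_p}(h_t)-V^\pi_{\chi_p}(h_t)
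\to\frac1{2(1-\g)}\Big)=1.$$
\end{theorem}

Thus no deterministic agent satisfies the conclusion of the compact class
theorem of \cite{SH12} on two-state POMDPs, at any positive confidence
level. The following lemma identifies the bad actions in all of our
constructions.

\begin{lemma}[Probing]\label{lem:probe}
In a probing environment the following hold.
\begin{enumerate}
\item[(a)] If no open state is reachable, every probe is bad.
\item[(b)] If $b(h)$ gives the open states mass at least $\frac34$, then
staying is bad after $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) a probe loses $\frac12$ and leaves the optimal future value
unchanged. In (b) one can probe, ignore the reward, and continue as an
optimal policy would after staying. States and observations do not depend
on actions, so the later rewards have the same law. Hence
$Q^*(h,\text{probe})-Q^*(h,\text{stay})\geq\frac34-\frac12>\eps$.
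\end{proof}

\begin{proof}{\bf (Theorem \ref{thm:two})}
The history in $\chi_0$ is deterministic, and by Lemma~\ref{lem:probe}(a)
it contains no probe after some step $\tau$. In $\chi_p$ the state is
closed during the first $\tau$ steps with probability at least
$(1-p)^\tau$. In that case $\pi$ generates the same infinite history as in
$\chi_0$, and its value after step $\tau$ is $\frac1{2(1-\g)}$. The
percepts after $\tau$ carry no information, so $b(h_t)$ gives the open
state mass at least $1-(1-p)^{t-\tau}$. For $p>0$ the value of probing
forever therefore tends to $\frac1{1-\g}$.
\end{proof}

\section{General Finite-State Classes}\label{general}

Let $S\geq3$ and let $|\O|$ be even. (If it is odd, leave one observation
unused.) Put
$$j=\lfloor\log_2(S+1)\rfloor-2,\qquad D=4^j|\O|,\qquad m=D/2-4.$$
Then $D\geq S^2|\O|/64$, and $D=|\O|$ when $S=3$. Let $\mu_0$ be the
probing environment with one closed state and uniformly distributed
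observations. It is a two-armed bandit with constant rewards $\frac12$ and
$0$, accompanied by irrelevant noise. It does not depend on $S$ or $T$.

\begin{theorem}[Lower Bound, Finite-State Class]\label{thm:main}
Suppose $D\geq10$. For all large $T$ there is a class $\M_T$ of at most
$(\log T)^D$ POMDPs with $S$ states such that every agent satisfies
$$\P_{\mu_0}\big(B_T<(\log T)^m\big)\ \leq\ o(1)+
4\sum_{\nu\in\M_T}\P_\nu\Big(B_T\geq\frac{T}{3(\log T)^m}\Big).$$
The term $o(1)$ does not depend on the agent.
\end{theorem}

\begin{corollary}[No logarithmic error bound]\label{cor:main}
Suppose $D\geq10$. For each $T$ take any agent, and let $W_T$ be the
supremum of its $\E_\mu B_T$ over POMDPs $\mu$ with $S$ states.
\begin{enumerate}
\item[(a)] If $W_T\leq T/(\log T)^{2D}$ for all large $T$, then
$\P_{\mu_0}(B_T\geq(\log T)^m)\to1$.
\item[(b)] In every case, $W_T\geq\frac12(\log T)^m$ for all large $T$.
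\end{enumerate}
In particular $W_T$ is not $O(\log T)$ when $D\geq12$.
\end{corollary}

Each bad action in $\mu_0$ loses reward $\frac12$, so (a) is also a lower
bound on the ordinary regret in a fixed environment with a constant gap.

We first explain how $S$ states can generate an arbitrary distribution on
$D$ letters. Identify $\O$ with $\{1,\dots,|\O|\}$ and put $k=2j+1$. The
\emph{letter} spelled by $k$ consecutive observations consists of the
parities of the first $j$, the middle observation itself, and the parities
of the last $j$. There are $D$ letters, each with equally many spellings.

Given a distribution $p$ on letters, a \emph{source} spells a
$p$-distributed letter as follows. For $j$ steps it draws the next parity
from $p$, conditioned on the parities so far, which it keeps as its state.
It then draws the middle observation and the last $j$ parities together
from their conditional distribution, and emits the middle observation.
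During the last $j$ steps its state is the list of parities still to be
emitted. A parity is always emitted as a uniform observation of that
parity. The source needs $(2^{j+1}-1)+(2^{j+1}-2)\leq S-2$ states.

Let $\ell=\lceil8D\log T\rceil$. The probing environment $\nu_p$ consists
of the source and two more states, \emph{idle} and \emph{final}, both of
which emit uniform observations. It starts in idle. After each idle step
it starts the source with probability $1/T$. After each completed letter
it moves to the absorbing final state with probability $1/\ell$, and
otherwise begins another letter. All states except idle are open.

Let $\M_T$ contain $\nu_p$ for all $p$ whose entries are multiples of
$1/\ell$. Its size is at most $(\ell+1)^{D-1}\leq(\log T)^D$ for large
$T$. The \emph{type} $p_y$ of a word $y$ of $\ell$ letters is its
empirical distribution. We call $y$ an \emph{alarm} if
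$$Z(y):=D^\ell\prod_{i=1}^\ell p_y(y_i)\ \geq\ 9\ell T.$$
The next two lemmas say that an alarm convinces one member of $\M_T$, and
that noise produces many alarms.

\begin{lemma}[An alarm is convincing]\label{lem:post}
Let $h$ have length $t\leq T$ and be possible in $\mu_0$, where $T\geq2$.
\begin{enumerate}
\item[(a)] $\nu_p(h)\geq\frac14\mu_0(h)$ for every $p$.
\item[(b)] Suppose that steps $\tau+1,\dots,\tau+k\ell$ spell an alarm of
type $p$, where $\tau\geq1$ and $\tau+k\ell\leq t$, and that $h$ has no
probe after step $\tau$. Then staying after $h$ is bad in $\nu_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Idle cannot be re-entered. In $\nu_p$, the probability of producing $h$
and being idle afterwards is therefore $(1-1/T)^t\mu_0(h)$. This gives
(a).

For (b), let $y$ be the alarm. Consider the event that the source starts
after step $\tau$, spells $\ell$ letters and moves to final. This is
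compatible with the rewards in $h$, since all probes occur while the state
is idle. The joint probability of this event and $h$ is
$$\Big(1-\frac1T\Big)^{\tau-1}\frac1T\Big(1-\frac1\ell\Big)^{\ell-1}
\frac1\ell\,Z(y)\,\mu_0(h)\ \geq\ \frac9e\Big(1-\frac1T\Big)^t\mu_0(h).$$
The posterior odds of an open state thus exceed $3$, and
Lemma~\ref{lem:probe}(b) applies.
\end{proof}

\begin{lemma}[Frequency of alarms]\label{lem:alarm}
There is $c>0$, depending only on $D$, such that for large $T$ a uniformly
random word is an alarm with probability at least $c\,\ell^{(D-5)/2}/T$.
\end{lemma}

\begin{proof}
Put $u=9\ell T$ and $\phi(p)=\sum_ip_i\log(Dp_i)$. A word with letter
counts $n=(n_1,\dots,n_D)$ has $\log Z=\ell\phi(n/\ell)$. Note that
$(\log u)/\ell\to\frac1{8D}$.

Choose integers $n_3,\dots,n_D$ within $\rho\ell$ of $\ell/D$, where
$\rho>0$ is a small constant. For large $\ell$ there are at least
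$(\rho\ell)^{D-2}$ choices. Let $n'=\ell-n_3-\dots-n_D$, and let $n_1$ run
from $\lceil n'/2\rceil$ to $\lfloor3n'/4\rfloor$, with $n_2=n'-n_1$. Up to
$D\rho+1/\ell$ in each coordinate, $n/\ell$ starts at the uniform
distribution and ends at $(\frac3{2D},\frac1{2D},\frac1D,\dots,\frac1D)$.
At these two points $\phi$ equals
$$0\qquad\text{and}\qquad
\frac1D\Big(\frac32\log\frac32-\frac12\log2\Big)>\frac1{4D}.$$
By continuity we can fix $\rho$ so that, for large $T$, all counts are
positive and $Z$ starts below $u$ and ends above $u$. The derivative of
$\log Z$ along the path is $\log(n_1/n_2)\leq\log3$. Hence every choice of
$n_3,\dots,n_D$ yields a count vector with $u\leq Z\leq3u$.

By Stirling's bounds $\sqrt i\,(i/e)^i\leq i!\leq e\sqrt i\,(i/e)^i$, such
a count vector has probability
$$\frac{\ell!}{n_1!\cdots n_D!}\,D^{-\ell}\ \geq\
\frac{e^{-D}\ell^{-(D-1)/2}}{Z}\ \geq\
\frac{e^{-D}\ell^{-(D-1)/2}}{27\ell T}.$$
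Multiplying by $(\rho\ell)^{D-2}$ gives the claim.
\end{proof}

\begin{proof}{\bf (Theorem \ref{thm:main})}
Let $M=\lceil(\log T)^m\rceil$ and $\Delta=\lfloor(T-1)/(2M)\rfloor$. For
large $T$ we have $\Delta\geq T/(3(\log T)^m)$. Divide the steps
$2,\dots,2M\Delta+1$ into $M$ epochs, each with two halves of length
$\Delta$.

A first half contains $\lfloor\Delta/(k\ell)\rfloor$ disjoint words. In
$\mu_0$ these are independent and uniform, whatever the agent does. By
Lemma~\ref{lem:alarm}, the expected number of alarms among them is at
least $c'\ell^{(D-5)/2-m-1}=c'\sqrt\ell$ for a constant $c'>0$. Hence
every first half contains an alarm, except with probability at most
$Me^{-c'\sqrt\ell}=o(1)$.

Let $G_p$ be the set of histories of length $T$, possible in $\mu_0$, in
which some epoch has no probe and has an alarm of type $p$ in its first
half. If $B_T<(\log T)^m$ in $\mu_0$, then by Lemma~\ref{lem:probe}(a)
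there are fewer than $M$ probes, so some epoch has none. Therefore
$$\P_{\mu_0}\big(B_T<(\log T)^m\big)\leq o(1)+\sum_p\P_{\mu_0}(G_p)
\leq o(1)+4\sum_p\P_{\nu_p}(G_p).$$
The last step uses Lemma~\ref{lem:post}(a), and the fact that the agent
contributes the same factor to the probability of a history in both
environments. On $G_p$, all $\Delta$ actions in the second half of the
epoch in question are bad in $\nu_p$ by Lemma~\ref{lem:post}(b). So
$\P_{\nu_p}(G_p)\leq\P_{\nu_p}(B_T\geq\Delta)$.
\end{proof}

\begin{proof}{\bf (Corollary \ref{cor:main})}
By Markov's inequality the right side in Theorem~\ref{thm:main} is at most
$o(1)+12(\log T)^{D+m}W_T/T$. Since $m<D$, this gives (a). For large $T$
it also shows that either $W_T>T/(\log T)^{2D}$ or
$\E_{\mu_0}B_T\geq\frac12(\log T)^m$. Both imply (b).
\end{proof}

The hypothesis of Corollary~\ref{cor:main}(a) can be met. This follows
from random exploration, as in the apple tasting problem \cite{HLL00}.

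\begin{proposition}[A sublinear bound]\label{prop:sqrt}
For any alphabets and any $\eps>0$ there is a randomized agent, given $S$
and $T$, with $\E_\mu B_T=O(\sqrt{T\log T})$ for all POMDPs $\mu$ with $S$
states.
\end{proposition}

\begin{proof}
Let $n=\max\{S,|\X|\}$. For every probability vector $\theta$ with at most
$n$ entries there is a probability vector $\theta'\geq(1-1/T)\theta$ whose
entries are multiples of $1/(nT)$. Let $\xi$ be the uniform mixture of the
$T^{O(1)}$ POMDPs with such parameters. Then $\xi(h)\geq T^{-O(1)}\mu(h)$
for all $\mu$ and all $h$ of length at most $2T$.

Fix $H\geq1$ with $\g^H\leq\eps(1-\g)/8$. The agent acts in blocks. With
probability $\rho$ a block consists of $H$ uniformly random actions, and
otherwise of one $\xi$-optimal action. Suppose that this $\xi$-optimal
action is bad at the start of a block. Then the values of some policy in
$\mu$ and $\xi$ differ by more than $\eps/2$. Under that policy the laws
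of the next $H$ steps are at total variation distance at least
$\eps(1-\g)/4$. Under uniform actions the distance is at least
$|\A|^{-H}\eps(1-\g)/4$. By Pinsker's inequality the conditional relative
entropy of the block, including the agent's coin, is at least $c\rho$ for
a constant $c>0$.

By the chain rule, the expected sum of these relative entropies over the
blocks starting by step $T$ is $O(\log T)$. Hence
$\E_\mu B_T\leq\rho HT+O(\log T)/\rho$. Take $\rho=\sqrt{(\log T)/T}$.
\end{proof}

\section{Classes with Linear Filters}\label{linear}

The alarms above work because Bayes' rule can magnify a tiny prior
probability. We now remove this possibility. A growing power of $\log T$
is still necessary, for a different reason, and here optimism achieves
one.

\begin{definition}[Linear filter]
A POMDP has a linear filter if $b(hax)=b(h)P_{ax}$ whenever $hax$ is
possible. It has width at most $w$ if every vector
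$bP_{a_1x_1}\cdots P_{a_tx_t}$, with $t\geq0$ and $b$ equal to $b_0$ or a
point mass, has at most $w$ non-zero entries. We write $\L(S,w)$ for the
class of $S$-state POMDPs with both properties.
\end{definition}

Linear filters arise when each percept either says nothing about the
current state or reveals the state, as when a machine wears out unseen
between inspections. The width is never more than $S$. An MDP with a fixed
initial state has width one, and $\chi_p$ has width two. We write $P_h$
for the product of the matrices along $h$, and extend $\mu\in\L(S,w)$ to
impossible histories by $\mu(x|h,a)=\sum_s(b_0P_h)(s)\,e(x|s,a)$.

Algorithm~\ref{alg} chooses optimistically at every step, like the
stochastic agent of \cite{SH12}. Its finite class $\C$ only approximates
the truth. It therefore excludes hypotheses by pairwise tests, in the
spirit of \cite{DLL09,LHS13}.

\begin{algorithm}[!h]
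\caption{Optimistic Agent with Pairwise Tests}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Finite class $\C$, tolerance $\kappa>0$, number of tests $n_0$
\STATE Give every ordered pair in $\C$ the score $0$
\FOR{$t=1,2,\dots$}
\STATE Choose $(\nu^*,a_t)$ maximizing $Q^*_\nu(h_{t-1},a)$ over
$\nu\in\C$, $a\in\A$
\STATE Take action $a_t$ and receive $x_t$
\IF{$\nu(Y|h_{t-1},a_t)-\nu'(Y|h_{t-1},a_t)>4\kappa$ for some
$\nu,\nu'\in\C$, $Y\subset\X$}
\STATE Take the first such triple and call this step a \emph{test} of
$(\nu,\nu')$
\STATE Add ${\bf 1}[x_t\in Y]-\frac12\big(\nu(Y|h_{t-1},a_t)+
\nu'(Y|h_{t-1},a_t)\big)$ to the pair's score
\STATE If this is the pair's $n_0$th test, remove $\nu$ from $\C$ if the
score is negative, and remove $\nu'$ if it is not
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Error Bounds, Linear Filters]\label{thm:linear}
\mbox{}
\begin{enumerate}
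\item[(a)] Let $S\geq5$, $|\O|\geq2$ and $d=\lfloor(S-2)/3\rfloor$, with
$\A$, $\R$ and $\eps$ as in Section~\ref{two}. There is $c>0$ such that,
for large $T$, every agent has
$\P_\mu(B_T\geq c(\log T)^d)\geq\frac13$ for some $\mu\in\L(S,3)$.
\item[(b)] For any alphabets, $S$, $w$ and $\eps>0$,
Algorithm~\ref{alg} with suitable inputs depending on $T$ has
$$\E_\mu L_T=O\Big((\log T)^{2w^2(S|\A||\X|+1)+1}\Big)
\quad\text{for all }\mu\in\L(S,w).$$
\end{enumerate}
\end{theorem}

For fixed $w\geq3$ and fixed alphabets as in (a), the minimax expected
number of errors of deterministic agents is thus $(\log T)^{\Theta(S)}$.
The same rate holds for the bad actions of randomized agents. The lower
bound uses a combination lock whose digits are time scales.

\begin{proof}{\bf (Theorem \ref{thm:linear}(a))}
Let $\lambda=12d$, $K=\lfloor(\log_2T)/(4d)\rfloor$ and
$q=1/(\lambda2^{K+1})$. For each \emph{key}
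${\bf i}=(i_1,\dots,i_d)\in\{1,\dots,K\}^d$ we define a probing
environment $\nu_{\bf i}$. It runs in rounds, each consisting of $d$
stages and one decision step. During a stage the observation is $1$ with
probability $q$, which ends the stage, and is $0$ otherwise. The state
records the stage and a status, which is waiting, armed or broken. It
evolves as follows.
\begin{itemize}
\item A round begins in stage $1$ with status waiting.
\item On a $0$ in stage $j$, waiting turns into armed with probability
$2^{-i_j}$. Then, independently, the status turns into broken with
probability $2^{-i_j}/\lambda^2$. Otherwise it is unchanged.
\item On a $1$ in stage $j<d$, the next stage begins. Its status is
waiting if the status was armed, and broken otherwise.
\item On a $1$ in stage $d$, the state becomes open if the status was
armed, and shut otherwise. These two states emit $0$ at the decision step
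and start a new round.
\end{itemize}
There are $3d+2$ states, of which one is open. The observations determine
the stage, so the width is at most three. Within a stage the law of the
percept does not depend on the status, and after the decision step the
state is known. Hence $\nu_{\bf i}\in\L(S,3)$. Let $\nu_\emptyset$ be such
an environment in which arming never happens. The observation sequence has
the same law in all of these environments.

If the stages of a round contain ${\bf n}=(n_1,\dots,n_d)$ zeros, the
belief in the open state at its decision step is
$$f_{\bf i}({\bf n})=\prod_{j=1}^dg_{i_j}(n_j),\qquad
g_i(n)=\big(1-(1-2^{-i})^n\big)\big(1-2^{-i}/\lambda^2\big)^n.$$
We have $g_i(0)=0$, and $g_i(n)\leq\min\{n2^{-i},\lambda^22^i/n\}$ for
$n\geq1$. Splitting at $n2^{-i}=\lambda$ and summing two geometric series
gives $\sum_ig_i(n)\leq4\lambda$. Therefore
\begin{equation}\label{eq:needle}
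\sum_{\bf i}f_{\bf i}({\bf n})\leq(4\lambda)^d
\quad\text{for every }{\bf n}.
\end{equation}

Say that a round \emph{matches} $\bf i$ if
$\lambda2^{i_j}\leq n_j<2\lambda2^{i_j}$ for all $j$. Then each factor of
$f_{\bf i}$ is at least $1-e^{-\lambda}-2/\lambda\geq1-\frac1{4d}$, so
$f_{\bf i}({\bf n})\geq\frac34$. Each $n_j$ has at least $2\lambda$
matching values, and each of these has probability at least $q/4$. So a
round matches with probability at least
$2^{-d(K+2)}\geq4^{-d}T^{-1/4}$. Rounds are independent and have mean
length $d/q+1=O(T^{1/4})$. Apply Markov's inequality to the total length
of the first $\lceil T^{2/3}\rceil$ rounds, and Chebyshev's inequality to
their number of matches. With probability $1-o(1)$, uniformly in $\bf i$,
at least $T^{1/3}$ matching rounds are completed by step $T$.

Let $M=\lfloor(K/(4\lambda))^d/10\rfloor$, which is of order $(\log T)^d$.
If in $\nu_\emptyset$ the agent probes more than $M$ times in $T$ steps
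with probability at least $\frac13$, we are done by
Lemma~\ref{lem:probe}(a). Suppose it does not. Run the agent in all the
environments with the same policy draw and the same observations.
Consider the first $M$ probes of its $T$-step run in $\nu_\emptyset$, or
all of them if there are fewer. Let $F_{\bf i}$ be the sum of
$f_{\bf i}({\bf n})$ over those that fall on decision steps. By
\eqref{eq:needle}, some key has
$\E F_{\bf i}\leq M(4\lambda)^d/K^d\leq\frac1{10}$.

For this key, the probability that $\nu_{\bf i}$ is open at one of these
steps is at most $\frac1{10}$. The runs in $\nu_{\bf i}$ and
$\nu_\emptyset$ agree until a probe meets the open state. So with
probability at least $\frac23-\frac1{10}-o(1)$, the run in $\nu_{\bf i}$
has at most $M$ probes and at least $T^{1/3}$ matching rounds. By
Lemma~\ref{lem:probe}(b) it then has $B_T\geq T^{1/3}-M>M$.
\end{proof}

For the upper bound we need a small class $\C$. A step-by-step comparison
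of two POMDPs would require their parameters to agree to precision $1/T$.
The next lemma shows that polylogarithmic \emph{relative} precision
suffices.

\begin{lemma}[Coin problem \cite{BV10,Ste13}]\label{lem:coin}
Let $P_1\cdots P_n$ and $P_1'\cdots P_n'$ be products of stochastic
matrices of the same shapes. Suppose that the first factor has one row,
the last has two columns, all inner dimensions are at most $w$, and
$|P_t'-P_t|\leq\eta P_t$ entrywise for some $\eta>0$. Then for every
integer $\ell\geq1$ the entries of the products differ by at most
$$(4\ell)^{w-1}\eta+(w-1)\,n\,(3/4)^\ell.$$
\end{lemma}

\begin{proof}
Call one final column accepting. By symmetry it suffices to bound the
\emph{advantage}, which is the primed minus the unprimed acceptance
probability. We use induction on $w$. The case $w=1$ is immediate. Let
$w\geq2$ and assume $4\ell\eta\leq1$, since otherwise the bound exceeds
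one.

The matrices $R_t^\pm=P_t\pm(P_t'-P_t)/\eta$ are stochastic. Choosing
between them by a fair sign gives $P_t$, and by a sign of mean $\eta$
gives $P_t'$. Every stochastic matrix is an average of deterministic maps.
Draw such maps $f_t^\pm$ independently and fix the best outcome. This
gives a deterministic program that reads $n$ independent signs and has at
least the original advantage.

We next make the maps monotone, for $t=1,\dots,n-1$ in turn. Let $v(s)$
and $v'(s)$ be the acceptance probabilities from state $s$ after step $t$,
under fair and biased signs. Order these states by increasing $v'$.
Consider an edge of step $t$, that is, a reachable state and a sign.
Suppose it is used with probability $\alpha>0$ under fair signs and
$z\alpha$ under biased signs. If it leads to $s$, it contributes
$\alpha(zv'(s)-v(s))$ to the advantage. Redirect it to the first maximizer
$s$. This does not decrease the advantage, and the target is a
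non-decreasing function of $z$. The likelihood ratio of reaching a state
is a weighted average of the ratios $z$ of its incoming edges, so these
ratios are non-decreasing in the chosen order. An edge with sign $\pm$ has
the ratio of its starting state times $1\pm\eta$. It follows that each
$f_t^\pm$ with $t<n$ is non-decreasing on the reachable states.

Discard unreachable states, and call a step $t<n$ \emph{active} if
$f_t^+\neq f_t^-$. There is only one non-decreasing bijection between two
ordered sets of size $w$. Hence at an active step one of the two maps has
at most $w-1$ values.

Generate each sign as follows. With probability $\frac12$ it is
\emph{frozen} and gets a fair value. Otherwise it is \emph{live}, and has
mean $0$ in the fair process and mean $2\eta$ in the biased one. Call an
active step a \emph{cut} if it is frozen to a map with at most $w-1$
values. Active steps are cuts independently, each with probability at
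least $\frac14$. Except with probability at most $n(3/4)^\ell$, every
$\ell$ successive active steps include a cut.

Condition on frozen positions and values with this property. They have the
same law in both processes. Split the program after each cut. This gives a
product of at most $n$ stochastic matrices with inner dimensions at most
$w-1$. Each factor depends on at most $\ell$ live signs, so the ratios of
its non-zero entries in the two processes lie in
$$[(1-2\eta)^\ell,(1+2\eta)^\ell]\subset[1-4\ell\eta,1+4\ell\eta].$$
Apply the induction hypothesis with $4\ell\eta$ in place of $\eta$, and
add $n(3/4)^\ell$.
\end{proof}

We combine this with rounding on a logarithmic scale, a device used for
probabilistic automata in \cite{DS90}.

\begin{lemma}[Small covers]\label{lem:cover}
Fix $\kappa\in(0,1)$. There is $\C\subset\L(S,w)$ of size
$O((\log n)^{w^2(S|\A||\X|+1)})$ with the following property. Every
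$\mu\in\L(S,w)$ has a representative $\hat\mu\in\C$ such that
$\mu(\cdot|h,a)$ and $\hat\mu(\cdot|h,a)$ are within $\kappa$ in total
variation, for all $a$ and all $h$ of length at most $n$.
\end{lemma}

\begin{proof}
Let $\zeta=\kappa/(4w(n+2))$. In $b_0$ and in each row of each $P_{ax}$,
move all entries below $\zeta$ onto a largest entry. Each of these vectors
changes by at most $w\zeta$ in total variation, so $b_0P_h$ changes by at
most $\kappa/4$. Supports can only shrink.

Choose $\ell=O(\log n)$ with $w(n+2)(3/4)^\ell\leq\kappa/8$, and put
$\eta=\kappa/(8(4\ell)^{w-1})$. Partition $\L(S,w)$ by recording
\begin{itemize}
\item the zero pattern after rounding,
\item the interval $[\zeta(1+\eta)^i,\zeta(1+\eta)^{i+1})$ containing each
remaining entry,
\item for each $e(\cdot|s,a)$, its cell in a fixed finite partition with
cells of diameter at most $\kappa/4$ in total variation.
\end{itemize}
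There are $O((\log n)^w)$ intervals and at most $w(S|\A||\X|+1)$ remaining
entries. Taking one POMDP from each part gives a class of the stated size.

Take two POMDPs in one part and a history $h$. Their rounded state
distributions have the same supports along $h$, of size at most $w$. Apply
Lemma~\ref{lem:coin} to the rounded $b_0$, the rounded matrices restricted
to these supports, and a last factor that tests membership in a set of
states. It shows that the rounded versions of $b_0P_h$ are within
$\kappa/4$. The two roundings and the difference in $e$ add at most
$3\kappa/4$.
\end{proof}

\begin{proof}{\bf (Theorem \ref{thm:linear}(b))}
We may assume $\eps<1/(1-\g)$. Let $\kappa=\eps(1-\g)^2/24$ and fix
$H\geq1$ with $\g^H\leq\eps(1-\g)/8$. Take $\C$ from
Lemma~\ref{lem:cover} with $n=T+H$. Let $N$ be its initial size and
$n_0=\lceil\kappa^{-2}\log(2NT)\rceil$. Denote the resulting policy by
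$\pi$. The class never becomes empty, and there are at most $N^2n_0$
tests.

Up to step $T$, a test of a pair $(\hat\mu,\nu')$ changes its score by an
amount with conditional mean at least $\kappa$. For a pair $(\nu,\hat\mu)$
the conditional mean is at most $-\kappa$. Each change lies in an interval
of length one determined by the past. By the Azuma--Hoeffding inequality
and a union bound over pairs, $\hat\mu$ is removed by step $T$ with
probability at most $2Ne^{-2n_0\kappa^2}\leq1/T$.

Let $U(h)$ be the maximum of $V^*_\nu(h)$ over the hypotheses remaining
after $h$. Suppose that $\hat\mu$ remains, that $h$ has length at most
$T+H$, and that the next step is not a test. Then the class does not
change in that step, and the laws of the next percept under $\nu^*$ and
$\mu$ are within $5\kappa$. With $r$ the next reward and $h'$ the next
history,
$$U(h)=\E_{\nu^*}\big[r+\g V^*_{\nu^*}(h')\big]\leq
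\E_\mu\big[r+\g U(h')\big]+\frac{5\kappa}{1-\g}.$$

Now let $t\leq T$ and suppose that $\hat\mu$ remains after $h=h_{t-1}$.
Let $p_t$ be the conditional probability of a test in steps
$t,\dots,t+H-1$. Subtract the Bellman equation for $V^\pi_\mu$ from the
last inequality, and iterate until the first test or for $H$ steps. All
values lie in $[0,1/(1-\g)]$, so
$$U(h)-V^\pi_\mu(h)\leq\frac{5\kappa}{(1-\g)^2}+\frac{\g^H+p_t}{1-\g}.$$
Comparing the optimal Bellman equations of $\mu$ and $\hat\mu$ for $H$
steps gives
$$V^*_\mu(h)-U(h)\leq V^*_\mu(h)-V^*_{\hat\mu}(h)\leq
\frac{\kappa}{(1-\g)^2}+\frac{\g^H}{1-\g}.$$
Together these yield $V^*_\mu(h)-V^\pi_\mu(h)\leq\eps/2+p_t/(1-\g)$. While
$\hat\mu$ remains, an error at step $t$ therefore requires
$p_t>\eps(1-\g)/2$. Each test lies in at most $H$ of the windows, so
$\E_\mu\sum_tp_t\leq HN^2n_0$. We conclude that
$$\E_\mu L_T\leq1+\frac{2HN^2n_0}{\eps(1-\g)}=O(N^2\log T),$$
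and the bound on $N$ completes the proof.
\end{proof}

\section{Conclusions}

A bound on the number of hidden states gives deterministic agents neither
asymptotic optimality nor a finite error bound. Once $S\geq3$ and
$S^2|\O|$ is large enough, any worst-case bound of the form $(\log T)^k$
on the expected number of bad actions needs $k$ to be at least a constant
fraction of the number of parameters of the two-action class. For linear
filters of fixed width $w\geq3$ over fixed alphabets, the right exponent
is of order $S$, and optimism reaches it up to a constant factor. We have
not determined whether some power of $\log T$ suffices for all POMDPs with
$S$ states.

\end{document}
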